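# A Short Proof of the $H_+$-Matrix Convergence Theorem for the Relaxation Two-Sweep Modulus-Based Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wang and Li proved that their relaxation two-sweep modulus-based matrix splitting (RTMS) iteration converges if $A=M-N$ is an $H_+$-matrix, the diagonal parameter matrix satisfies $\Omega\ge\operatorname{diag}(A)$, and $\langle M\rangle-m_1|N|-(m_2-1)\Omega$ is an $M$-matrix. Here $m_i=\max\{2\omega_i-1,1\}$ and $\omega_1,\omega_2\ge0$ are the relaxation parameters. We prove this theorem by adding up the error inequalities. The argument needs only the triangle inequality and the definition of an $M$-matrix, and it also shows that the complementarity problem is uniquely solvable. The same summation gives their sufficient condition for the accelerated overrelaxation splitting and their two basic sufficient conditions for positive definite matrices.

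**AMS subject classifications:** 65F10, 90C33

**Key words:** Linear complementarity problem, matrix splitting, two-sweep iteration, $H_+$-matrix, convergence.

## 1. Introduction

We write $\mathbf R^n$ for the real vectors of length $n$ and $\mathbf R^{n\times n}$ for the real square matrices of order $n$. Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^{\mathsf T}w=0. \tag{1.1}$$

Its theory and applications are described in [3]. Modulus methods replace (1.1) by an equation involving absolute values. They go back to van Bokhoven [10], and a shifted version is due to Dong and Jiang [4]. Bai [2] combined the equation with a splitting $A=M-N$, and Zhang and Ren [12] weakened the assumptions on the splitting. Wu and Li [11] let each step depend on two earlier iterates. The RTMS method of Peng, Wang and Li [7] contains the methods of [2, 11], and its principal convergence result for $H_+$-matrices is [7, Theorem 4.4].

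The proof in [7] takes the solution from the theory of $P$-matrices and bounds the errors by a block matrix of order $2n$. A lemma of Shen and Huang [9] reduces the problem to a spectral radius of order $n$. This is estimated by means of the inequality $|X^{-1}|\le\langle X\rangle^{-1}$ for $H$-matrices, the characterisation of $M$-matrices by positive vectors, and spectral bounds for non-negative matrices. The later analyses of related methods that we know of use similar tools. Li, Wang and Liu [5] keep the block matrix and add a diagonal scaling. Sengar, Kumar and Deepmala [8], who treat a one-step method, use the convergence theorem for regular splittings.

Here we estimate the sum of the errors instead of the individual errors. After summation, the two earlier iterates are bounded by the same vector $s$, and the recursion becomes a single inequality $Ks\le b$. The vector $b$ depends only on the first two errors, and $K$ is the matrix that the theorem assumes to be an $M$-matrix. Hence $s\le K^{-1}b$, and the errors are summable. This proves [7, Theorem 4.4] under its original hypotheses, with none of the tools just listed.

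The ingredients have precedents. Bounding a non-negative series by a non-negative inverse is the idea of the classical convergence proof for weak regular splittings — cf. Ortega and Rheinboldt [6, Section 2.4]. Obtaining a solution from differences of successive iterates is familiar from the contraction principle and was used for the LCP by Ahn [1]. The entrywise matrix estimates below are essentially those of [7], and we prove them again. Our contribution is to apply the summation directly to the implicit two-sweep recursion.

Section 2 fixes the notation. Section 3 recalls the method and reduces its convergence to summability. The theorems are proved in Section 4, an example is given in Section 5, and Section 6 concludes. The proof of the main result, Theorem 4.3, depends only on Lemmas 2.1, 3.1 and 4.1.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise. The comparison matrix $\langle X\rangle$ has diagonal entries $|X_{ii}|$ and off-diagonal entries $-|X_{ij}|$. An $M$-matrix is a nonsingular matrix with non-positive off-diagonal entries and a non-negative inverse. We call $X$ an $H_+$-matrix if its diagonal entries are positive and $\langle X\rangle$ is an $M$-matrix. We call $X$ positive definite if $y^{\mathsf T}Xy>0$ for all real $y\ne0$. Matrix norms are submultiplicative, and $\rho(X)$ is the spectral radius.

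**Lemma 2.1.** *Let $X,Y\in\mathbf R^{n\times n}$ and $y\in\mathbf R^n$. Then*

$$\langle X\rangle|y|\le|Xy|\le|X||y|,\qquad \langle X-Y\rangle\ge\langle X\rangle-|Y|. \tag{2.1}$$

*Moreover, the diagonal entries of an $M$-matrix are positive.*

*Proof.* Each entry of (2.1) is an instance of the triangle inequality. If $X$ is an $M$-matrix, then $1=\sum_j(X^{-1})_{ij}X_{ji}\le(X^{-1})_{ii}X_{ii}$, so $X_{ii}>0$. □

In Theorems 4.1 and 4.4 we also use the Neumann series: if $T\ge0$, and either $\|T\|<1$ or $\rho(T)<1$, then $(I-T)^{-1}=\sum_{j\ge0}T^j\ge0$.

## 3. The Relaxation Two-Sweep Iteration Method

From now on, $A=M-N$, $\Omega$ is a diagonal matrix with positive diagonal entries, $\gamma>0$, $\omega_1,\omega_2\ge0$, and

$$m_i:=\omega_i+|1-\omega_i|=\max\{2\omega_i-1,1\}\ge1,\qquad i=1,2.$$

**Method 3.1** (cf. [7], RTMS Iteration Method). *Choose $x^{(0)},x^{(1)}\in\mathbf R^n$. For $k\ge1$, determine $x^{(k+1)}$ from*

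$$(\Omega+M)x^{(k+1)}=N\big[\omega_1x^{(k)}+(1-\omega_1)x^{(k-1)}\big]+(\Omega-A)\big[(1-\omega_2)|x^{(k)}|+\omega_2|x^{(k-1)}|\big]-\gamma q. \tag{3.1}$$

*The approximate solutions are $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.*

A sequence satisfying (3.1) is called an *RTMS sequence*. We say that Method 3.1 *converges* if $\Omega+M$ is nonsingular, the LCP$(q,A)$ has exactly one solution $z_*$, and $z^{(k)}\to z_*$ for all initial vectors.

**Lemma 3.1.** *Suppose that $\Omega+M$ is nonsingular and that $\sum_k|x^{(k)}-y^{(k)}|$ converges for any two RTMS sequences. Then Method 3.1 converges.*

*Proof.* A shifted RTMS sequence is again an RTMS sequence. Thus $\sum_k|x^{(k+1)}-x^{(k)}|$ converges, and $x^{(k)}$ has a limit $x_*$. Letting $k\to\infty$ in (3.1) shows that $x_*$ solves the modulus equation

$$\Omega(|x|-x)=A(|x|+x)+\gamma q. \tag{3.2}$$

The vectors $|x_*|\pm x_*$ are non-negative and have disjoint supports. Hence $z_*:=(|x_*|+x_*)/\gamma=\lim z^{(k)}$ solves (1.1).

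Let $(z,w)$ be any solution of (1.1), and put $y=\frac\gamma2(z-\Omega^{-1}w)$. Complementarity gives $|y|=\frac\gamma2(z+\Omega^{-1}w)$, so $y$ solves (3.2). The constant sequence $y$ is therefore an RTMS sequence, and the hypothesis gives $x^{(k)}\to y$. Hence $y=x_*$ and $z=z_*$. □

The correspondence between (1.1) and (3.2) verified in this proof is the standard one — cf. [2, Theorem 2.1].

## 4. Convergence Analysis

The next lemma contains the summation. The matrix $R$ is included so that both classes of system matrices can be treated together. For $H_+$-matrices we take $R=I$.

**Lemma 4.1.** *Suppose that $R,G\in\mathbf R^{n\times n}$, that $G$ is nonsingular with $G^{-1}\ge0$, and that*

$$G\le C_R:=\langle R(\Omega+M)\rangle-m_1|RN|-m_2|R(\Omega-A)|. \tag{4.1}$$

*Then Method 3.1 converges. For any two RTMS sequences, the vectors $u_k:=|x^{(k)}-y^{(k)}|$ satisfy*

$$\sum_{k=0}^\infty u_k\le G^{-1}\langle R(\Omega+M)\rangle(u_0+u_1). \tag{4.2}$$

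*Proof.* Put $P=R(\Omega+M)$, $Q_1=|RN|$ and $Q_2=|R(\Omega-A)|$. If $(\Omega+M)v=0$, then $G|v|\le\langle P\rangle|v|\le|Pv|=0$. Multiplying by $G^{-1}$ gives $v=0$, so $\Omega+M$ is nonsingular.

Subtract the equations (3.1) for the two sequences and multiply by $R$. By (2.1) and $\big||x|-|y|\big|\le|x-y|$,

$$\langle P\rangle u_{k+1}\le Q_1\big(\omega_1u_k+|1-\omega_1|u_{k-1}\big)+Q_2\big(|1-\omega_2|u_k+\omega_2u_{k-1}\big).$$

Let $p\ge2$ and $s=u_0+\dots+u_p$. Add these inequalities for $k=1,\dots,p-1$. Both $\sum u_k$ and $\sum u_{k-1}$ are at most $s$, so

$$\langle P\rangle(s-u_0-u_1)\le(m_1Q_1+m_2Q_2)s.$$

Since $s\ge0$, it follows that

$$Gs\le C_Rs\le\langle P\rangle(u_0+u_1).$$

Multiplying by $G^{-1}\ge0$ bounds $s$ independently of $p$. This proves (4.2), and Lemma 3.1 applies. □

**Remark 4.1.** Under the hypotheses of Lemma 4.1, the convergence is geometric. Put $t_k=\sum_{j\ge k}\|x^{(j)}-x_*\|_1$ and choose $c>1$ with $c\ge\|G^{-1}\langle P\rangle\|_1$. Applying (4.2) to the sequence started at $x^{(k)}$ and the constant sequence $x_*$ gives $t_k\le c(t_k-t_{k+2})$. Thus $t_{k+2}\le(1-1/c)t_k$.

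### 4.1. Positive definite matrices

**Theorem 4.1** (cf. [7, Theorem 4.1]). *Let $A$ and $M$ be positive definite, and put $R=(\Omega+M)^{-1}$. If, in some matrix norm,*

$$(m_1+m_2)\big\|\,|RN|\,\big\|+m_2\big\|\,|R(\Omega-M)|\,\big\|<1,$$

*then Method 3.1 converges.*

*Proof.* The matrix $R$ exists because $\Omega+M$ is positive definite. Put $T=(m_1+m_2)|RN|+m_2|R(\Omega-M)|$. Then $T\ge0$ and $\|T\|<1$, so $(I-T)^{-1}\ge0$. Since $\Omega-A=(\Omega-M)+N$, we have $C_R\ge I-T$. Apply Lemma 4.1 with $G=I-T$. □

The next result concerns spectral norms of the matrices themselves, which can be smaller than those of their absolute values. We therefore carry out the summation in the Euclidean norm.

**Theorem 4.2** (cf. [7, Theorem 4.2]). *Let $A$ be positive definite, and let $M$ be symmetric positive definite with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. Let $\Omega=\omega I$ and $\tau=\|M^{-1}N\|_2$. Method 3.1 converges in each of the following cases.*

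(I) $\omega\le\sqrt{\lambda\Lambda}$ *and* $(m_2+1)\omega>[(m_1+m_2)\tau+m_2-1]\Lambda$.

(II) $\omega\ge\sqrt{\lambda\Lambda}$ *and*

$$(m_2-1)\omega^2+\big\{[m_2-1+(m_1+m_2)\tau]\Lambda-(m_2+1)\lambda\big\}\omega+[(m_1+m_2)\tau-m_2-1]\lambda\Lambda<0.$$

*Proof.* Put $R=(\omega I+M)^{-1}$. Diagonalising $M$ gives

$$\|RN\|_2\le\|RM\|_2\,\tau=\frac{\tau\Lambda}{\omega+\Lambda}=:\xi,\qquad \|R(\omega I-M)\|_2=\max\Big\{\frac{\Lambda-\omega}{\Lambda+\omega},\frac{\omega-\lambda}{\omega+\lambda}\Big\}=:\eta.$$

The maximum equals its first entry in case (I) and its second in case (II). After clearing denominators, the second inequality in either case says that $\delta:=(m_1+m_2)\xi+m_2\eta<1$.

For two RTMS sequences, put $r_k=\|x^{(k)}-y^{(k)}\|_2$. Since $\|R(\Omega-A)\|_2\le\xi+\eta$, equation (3.1) yields

$$r_{k+1}\le\xi\big(\omega_1r_k+|1-\omega_1|r_{k-1}\big)+(\xi+\eta)\big(|1-\omega_2|r_k+\omega_2r_{k-1}\big).$$

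Adding as before, we find that $s=r_0+\dots+r_p$ satisfies $(1-\delta)s\le r_0+r_1$. Lemma 3.1 applies. □

**Remark 4.2.** If $0\le\omega_1,\omega_2\le1$, the second inequalities in (I) and (II) become $\omega>\tau\Lambda$ and $(\tau\Lambda-\lambda)\omega<(1-\tau)\lambda\Lambda$. This gives [7, Corollary 4.1]. We do not revisit the further case analysis in [7, Theorem 4.3].

### 4.2. $H_+$-matrices

Let $D$ be the diagonal part of $A$. The following is the main theorem.

**Theorem 4.3** (cf. [7, Theorem 4.4]). *Let $A=M-N$ be an $H_+$-matrix and let $\Omega\ge D$. If*

$$K:=\langle M\rangle-m_1|N|-(m_2-1)\Omega$$

*is an $M$-matrix, then Method 3.1 converges. Moreover, with $x_*=\lim x^{(k)}$,*

$$\sum_{k=0}^\infty|x^{(k)}-x_*|\le\frac{K^{-1}(\Omega+\langle M\rangle)}{1+m_2}\big(|x^{(0)}-x_*|+|x^{(1)}-x_*|\big). \tag{4.3}$$

*Proof.* Since $m_1,m_2\ge1$, Lemma 2.1 gives

$$K\le\langle M\rangle-|N|\le\langle A\rangle,\qquad |M_{ii}|-|N_{ii}|\ge K_{ii}>0.$$

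Thus $M_{ii}$ has the sign of $M_{ii}-N_{ii}=A_{ii}>0$, and so $\langle\Omega+M\rangle=\Omega+\langle M\rangle$. Also, $\Omega\ge D\ge0$ gives $|\Omega-A|=\Omega-\langle A\rangle$. Consequently,

$$C_I=\Omega+\langle M\rangle-m_1|N|-m_2(\Omega-\langle A\rangle)=K+m_2\langle A\rangle\ge(1+m_2)K. \tag{4.4}$$

Apply Lemma 4.1 with $R=I$ and $G=(1+m_2)K$. For (4.3), take $y^{(k)}=x_*$ in (4.2). □

For $0\le\omega_1,\omega_2\le1$ we have $K=\langle M\rangle-|N|$, which gives the following special case.

**Corollary 4.1** (cf. [7, Corollary 4.2]). *If $A=M-N$ is an $H_+$-matrix, $\langle M\rangle-|N|$ is an $M$-matrix, $\Omega\ge D$ and $0\le\omega_1,\omega_2\le1$, then Method 3.1 converges.*

Now write $A=D-L-U=D-B$, with $L$ strictly lower and $U$ strictly upper triangular. The accelerated overrelaxation variant of Method 3.1, called RTMAOR, uses

$$M=\frac1\alpha(D-\beta L),\qquad N=\frac1\alpha\big((1-\alpha)D+(\alpha-\beta)L+\alpha U\big).$$

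**Theorem 4.4** (cf. [7, Theorem 4.5]). *Let $A$ be an $H_+$-matrix, $\Omega\ge D$ and $\rho=\rho(D^{-1}|B|)$. Suppose that $0\le\omega_2\le1$, $0\le\beta\le\alpha$ and*

$$\frac{m_1-1}{(m_1+1)(1-\rho)}<\alpha<\frac{m_1+1}{m_1-1+(m_1+1)\rho}, \tag{4.5}$$

*where the upper bound is $+\infty$ if its denominator vanishes. Then the RTMAOR method converges.*

*Proof.* Suppose that $D^{-1}|B|v=\mu v$ with $v\in\mathbf C^n$ and $|\mu|\ge1$. Then $D|v|\le|B||v|$, that is, $\langle A\rangle|v|\le0$, so $v=0$. Hence $\rho<1$, and (4.5) gives $\alpha>0$.

The diagonal of $M$ is therefore positive, so the equalities in (4.4) hold, now with $m_2=1$. Since $\beta+m_1(\alpha-\beta)\le m_1\alpha$, we obtain

$$C_I=\langle M\rangle-m_1|N|+\langle A\rangle\ge cD-(m_1+1)|B|=:G,$$

where

$$c=1+\frac{1-m_1|1-\alpha|}{\alpha}=\min\Big\{m_1+1-\frac{m_1-1}{\alpha},\ \frac{m_1+1}{\alpha}-(m_1-1)\Big\}.$$

The two inequalities in (4.5) say that both entries of this minimum exceed $(m_1+1)\rho$. Thus $c>0$ and $G=cD(I-T)$, where $T=(m_1+1)c^{-1}D^{-1}|B|\ge0$ and $\rho(T)<1$. It follows that $G^{-1}\ge0$, and Lemma 4.1 applies. □

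**Remark 4.3.** The additional assumption $\omega_1\rho<1$ in [7] serves to make the interval (4.5) non-empty. For $\omega_1\le1$, this interval is $0<\alpha<1/\rho$, as in [7, Corollary 4.3].

## 5. An Example

The bound (4.3) can hold with equality.

**Example 5.1.** Let $A=D-B$ be an $M$-matrix. Take $M=\Omega=D$, $N=B$, $q=0$ and $0\le\omega_1,\omega_2\le1$. Then $K=A$ and $x_*=0$. If $x^{(0)}=0$ and $x^{(1)}\ge0$, all iterates are non-negative, and (3.1) becomes

$$2Dx^{(k+1)}=B\big[(1+\omega_1-\omega_2)x^{(k)}+(1-\omega_1+\omega_2)x^{(k-1)}\big].$$

By Theorem 4.3, $s=\sum_kx^{(k)}$ is finite. Summing over $k\ge1$ gives $2D(s-x^{(1)})=2Bs$. Therefore $s=A^{-1}Dx^{(1)}$, which is the right-hand side of (4.3).

## 6. Concluding Remarks

For an $H_+$-matrix with $\Omega\ge D$, the assumption that $K$ is an $M$-matrix can be used directly. The summed error inequality bounds $Ks$, and $K^{-1}\ge0$ then bounds $s$. This one step yields convergence of the RTMS method, unique solvability of the problem and the estimate (4.3). It also explains the constants $m_1$ and $m_2$: they are the total absolute weights given to the earlier iterates.
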